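# Convexifying the Bethe Free Energy: Exact Unless Inference Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex free energies make message passing convergent, but the standard ones change the answer of belief propagation even on weakly coupled models. We define a parameter-free concave entropy $H^*$ on the local polytope and optimize it with a norm-product algorithm. We then show that the gap $\Delta\ge0$ between its optimum and the Bethe optimum governs both accuracy and hardness. The gap vanishes when the computation tree has a unique Gibbs measure, and for all log-supermodular models. It bounds the error of the Bethe approximation on random covers of the factor graph, so a zero gap certifies asymptotic exactness there. If the gap is positive, then approximating the log-partition function on covers, with arbitrarily weak and sparse additional evidence, is NP-hard under randomized reductions. The last two results hold for every factor graph with positive potentials, with no assumption on alphabet, arity, symmetry or nondegeneracy.

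## I. Introduction

The fixed points of sum-product belief propagation (BP) are the stationary points of the Bethe free energy [2]. That function is not convex, and BP need not converge. The usual remedy is to change the coefficients of the local entropies until their sum is concave, as in the tree-reweighted (TRW) free energy [3]. The norm-product algorithm of Hazan and Shashua [1] optimizes a large family of such free energies with guaranteed convergence.

Hazan and Shashua wanted a convergent method whose answers resemble those of BP, and they left open how to choose a concave entropy with a guarantee of accuracy. They, and Meshi et al. [4], looked for coefficients close to the Bethe coefficients. This cannot succeed in general: on Ising models of degree at least three, every admissible choice is wrong at first order in the coupling (Section V). The question is how much of this loss convexity forces.

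Graph covers are a natural tool here. They describe the local polytope [5] and the Bethe entropy [6], and they show that the Bethe partition function is a lower bound for log-supermodular models [7]. Weller and Jebara [8] discretized the beliefs of binary pairwise models, turning Bethe optimization into a MAP problem that is tractable in the attractive case. Our entropy comes from the local relaxation of such a problem.

A separate line of work relates BP to computational hardness. Sly [10] and Sly and Sun [11] proved hardness beyond the uniqueness threshold for antiferromagnetic two-spin systems. Galanis, Štefankovič and Vigoda [12] treated multi-spin systems with one interaction matrix on regular graphs. They controlled the second moment on random bipartite graphs through induced matrix norms. They proved hardness for antiferromagnetic systems whose dominant phases are unbalanced, permutation symmetric and Hessian dominant. For general random factor graphs, Bapst and Coja-Oghlan [13] derived the Bethe formula from assumptions on the correlations of the Gibbs measure.

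In this paper we construct one convex free energy and prove four things about it.

1. It is the tightest in a natural class containing TRW, and convergent message passing optimizes it (Theorems 1 and 2).
2. It returns the BP beliefs in the uniqueness regime, and the global Bethe value of every log-supermodular model (Theorem 3).
3. Its distance from the Bethe optimum bounds the true error of the Bethe approximation on random covers (Theorem 4).
4. If that distance is positive, inference on slightly perturbed covers is intractable (Theorem 5).

The last is our main result. On a class of models closed under covers and small changes of evidence, convexity costs nothing unless inference itself is hard. The body of the paper contains the statements and the algorithm, and the appendices contain the proofs.

## II. Notations, Problem Setup and Background

A *model* is a factor graph $G$ with strictly positive potentials:
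$$p(x)=\frac{w(x)}Z,\qquad w(x)=\prod_i\phi_i(x_i)\prod_\alpha\psi_\alpha(x_\alpha),\qquad x_i\in\{1,\dots,q\}.$$
Each factor has between one and $k$ distinct variables, and variable $i$ lies in $d_i\ge1$ factors. The factor graph has $|G|$ nodes and $\ell$ edges. Put $\theta_i=\ln\phi_i$ and $\theta_\alpha=\ln\psi_\alpha$. This sign is opposite to that of [1], so our programs are maximizations. Let $W$ bound the difference between the largest and smallest entries of each $\theta_i$ and $\theta_\alpha$.

### A. The Variational Principle

The local polytope $\mathbb L(G)$ consists of distributions $b_i,b_\alpha$ such that $b_\alpha$ has marginal $b_i$ for each $i\in\alpha$. Write $\|b-b'\|=\sum_\alpha\|b_\alpha-b'_\alpha\|_1$ and
$$H_{bethe}(b)=\sum_\alpha H(b_\alpha)+\sum_i(1-d_i)H(b_i),$$
$$B(b)=\langle\theta,b\rangle+H_{bethe}(b),\qquad \ln Z_B=\max_{b\in\mathbb L(G)}B(b).$$
The BP equations are
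$$m_{\alpha\to i}\propto\sum_{x_\alpha\setminus x_i}\psi_\alpha\prod_{j\in\alpha\setminus i}n_{j\to\alpha},\qquad n_{i\to\alpha}\propto\phi_i\prod_{\beta\ni i,\ \beta\ne\alpha}m_{\beta\to i},\tag{1}$$
with beliefs $b_i\propto\phi_i\prod_\alpha m_{\alpha\to i}$ and $b_\alpha\propto\psi_\alpha\prod_i n_{i\to\alpha}$.

### B. Covers and the Computation Tree

An *$N$-cover* has $N$ copies of each node, called its *fiber*, and a perfect matching between fibers for each edge. It inherits the potentials. In a *random* cover the matchings are independent and uniform. We write "whp" for probability tending to one as $N\to\infty$.

The *type* $b(x)\in\mathbb L(G)$ of a configuration on a cover lists its empirical distributions over the fibers. Let $Z[b]$ be the total weight of the configurations of type $b$. Let $C(t)$ be the number of sequences of length $N$ with empirical distribution $t$. For every $b\in\mathbb L(G)$ with denominator $N$, counting matchings gives [6]
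$$\mathbb E Z[b]=e^{N\langle\theta,b\rangle}\prod_\alpha C(b_\alpha)\prod_iC(b_i)^{1-d_i}=e^{NB(b)+O(\ln N)}.\tag{2}$$
In particular $\frac1N\ln\mathbb EZ\to\ln Z_B$. There are polynomially many types, so by Markov's inequality, whp
$$Z[b]\le e^{NB(b)+o(N)}\quad\text{for all }b.\tag{3}$$

The *doubled model* has states $(x_i,y_i)$ and weight $w(x)w(y)$. Its partition function on any cover is $Z^2$.

The *computation tree* is the universal cover of $G$, with one tree per component. By a *subtree* $S$ we mean a finite subtree in which every factor has all its neighbors, and every variable either has all its neighbors or is a leaf designated as a *terminal*. Let $w_S$ be the product of the potentials at its nonterminal nodes. Given a vector $\nu_t$ at each terminal $t$, set
$$Z_S(\nu)=\sum_xw_S(x)\prod_t\nu_t(x_t).$$
If beliefs on the tree satisfy (1), then the Markov field with these marginals has law proportional to $w_S(x)\prod_tn_t(x_t)$ on $S$. Here $n_t$ is the message from $t$ into $S$.

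## III. The Ensemble Entropy and Its Norm-Product Algorithm

We keep the Bethe coefficients and let the beliefs be random.

**Definition 1.** An *ensemble* $\pi$ consists of a law $\pi_i$ for each belief $b_i$ and a law $\pi_\alpha$ for each belief $b_\alpha$, such that the $i$-marginal of $b_\alpha\sim\pi_\alpha$ has law $\pi_i$. Its *mean* is a point of $\mathbb L(G)$. Define $H_{bethe}(\pi)$ and $B(\pi)$ by taking expectations term by term. The *ensemble entropy* is
$$H^*(b)=\max\{H_{bethe}(\pi):\ \pi\text{ has mean }b\}.$$

Ensembles form a convex, weakly compact set on which $B$ is linear and continuous, so the maximum exists. The function $H^*$ does not depend on the potentials. Our convex program is
$$\Phi^*=\max_{b\in\mathbb L(G)}\big\{\langle\theta,b\rangle+H^*(b)\big\}=\max_\pi B(\pi).\tag{4}$$
An ensemble attaining $\Phi^*$ is called *optimal*.

**Theorem 1.**

(a) $H^*$ is concave, $H^*\ge H_{bethe}$, and $\Phi^*=\sup\frac1M\ln Z_B(G')$ over all $M$ and all $M$-covers $G'$.

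(b) Let $\tilde H$ be a sum of continuous concave functions of single beliefs $b_i$ or $b_\alpha$. Suppose that its lift bounds the true entropy from above on every cover, or bounds the Bethe entropy from above on every cover. Then $H^*\le\tilde H$.

Part (b) covers every TRW entropy, and every admissible entropy of [1] with factor coefficients $\bar c_\alpha\le1$.

To optimize (4), we pass messages about empirical distributions of $M$ samples. Let $t_i$ and $\tau$ range over variable and factor beliefs with denominator $M$. Let $\tau_i$ be the marginals of $\tau$, and let $C$ now count sequences of length $M$. Set
$$\phi_i^{(M)}(t_i)=C(t_i)e^{M\langle\theta_i,t_i\rangle},\qquad v_\alpha(\tau)=\frac{C(\tau)e^{M\langle\theta_\alpha,\tau\rangle}}{\prod_{i\in\alpha}C(\tau_i)},\qquad \psi_\alpha^{(M)}(t_\alpha)=\sum_{\tau:\ \tau_i=t_i\ \forall i}v_\alpha(\tau).$$

**Algorithm 1 (Norm-product on types).** Initialize $n_{i\to\alpha}\equiv1$. Sweep repeatedly over the variables. At variable $i$, compute for all $\alpha\ni i$
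$$m_{\alpha\to i}(t_i)=\sum_{t_\alpha\setminus t_i}\psi^{(M)}_\alpha(t_\alpha)\prod_{j\in\alpha\setminus i}n_{j\to\alpha}(t_j),$$
and then
$$n_{i\to\alpha}(t_i)\propto\frac{\big(\phi_i^{(M)}(t_i)\prod_{\beta\ni i}m_{\beta\to i}(t_i)\big)^{1/(1+d_i)}}{m_{\alpha\to i}(t_i)}.$$
Output $\pi_\alpha(\tau)\propto v_\alpha(\tau)\prod_in_{i\to\alpha}(\tau_i)$.

For $M=1$ this is the convex-sum-product algorithm of [1] with $c_\alpha=c_i=1$ and $c_{i\alpha}=0$.

**Theorem 2.** Fix $q$ and $k$. For every model and every $M\ge2$, the output of Algorithm 1 converges to an ensemble whose mean solves (4) up to an error $O(|G|(W+\ln M)/M)$. Also, $\Phi^*$ can be computed within $\epsilon$ in time polynomial in the input length, $W$ and $1/\epsilon$.

## IV. The Convexification Gap

Define
$$\Delta=\Phi^*-\ln Z_B\ \ge0.$$
When $\Delta=0$, every global maximizer of $B$ solves the convex program (4).

### A. Models with Zero Gap

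**Theorem 3.**

(a) If the computation tree has a unique Gibbs measure, then $\Delta=0$, and the BP beliefs are the unique solution of (4).

(b) If every $\psi_\alpha$ is log-supermodular on the ordered state space, then $\Delta=0$. If in addition $B$ has a unique maximizer, every solution of (4) has the same variable beliefs as that maximizer.

The hypothesis in (a) is the convergence condition of Tatikonda and Jordan [9]. Together with Theorem 2, part (b) extends the approximation scheme of [8] for $\ln Z_B$ to multi-label and higher-order models.

### B. The Gap Bounds the Error of the Bethe Approximation

BP cannot distinguish $G$ from its covers, so we measure its accuracy on a typical cover.

**Theorem 4.** Let $G_N$ be a random $N$-cover of any model.

(a) Whp,
$$\ln Z_B-2W\sqrt{\ell\Delta}-o(1)\ \le\ \tfrac1N\ln Z(G_N)\ \le\ \ln Z_B+o(1).$$

(b) Suppose that $\Delta=0$ and that $B$ has a unique maximizer $b$. Then the $\ell_1$ distance between the true marginal of a factor node of $G_N$ and the corresponding $b_\alpha$, averaged over factor nodes, tends to zero in probability.

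The key step is that $\Phi^*$ doubles when the model is doubled (Lemma 3). This plays the role that multiplicativity of matrix norms plays in [12].

### C. A Positive Gap Implies Hardness

An *$\eta$-perturbed cover* is obtained from a cover by changing $\theta_i$ at no more than an $\eta$ fraction of the variables, by at most $\eta$ in each entry.

**Theorem 5.** Fix a model with $\Delta>0$, and fix $\eta>0$. There is $\delta>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm approximates $\ln Z(G')$ within $\delta|G'|$ on $\eta$-perturbed covers $G'$. The perturbations can be taken from a fixed finite list.

The hard instances have the same degrees and factor potentials as the given model.

**Corollary.** Let $\mathcal C$ be a class that contains, with each model, all its $\eta$-perturbed covers for some $\eta>0$. Then at least one of the following holds.

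1. The convex program (4) attains exactly the Bethe optimum on every model in $\mathcal C$.
2. For some $\delta>0$, approximating $\ln Z$ within $\delta|G|$ on $\mathcal C$ is NP-hard under randomized reductions.

For example, $\mathcal C$ may consist of all models with a given degree bound, factors from a given list, and local evidence in a given open set.

## V. Examples

Consider a zero-field Ising model on a $d$-regular graph, $d\ge3$, with couplings $\pm J$ and $(d-1)\tanh J<1$. By Theorem 3(a), program (4) returns edge correlations of magnitude $\tanh J$, as BP does. An admissible entropy of [1] returns magnitude $\tanh(J/\bar c_\alpha)$. Summing the admissibility equations shows that $\sum_\alpha\bar c_\alpha$ is at most the number of variables. Hence some edge has $\bar c_\alpha\le2/d$ and receives magnitude at least $\tanh(dJ/2)$.

For a positive gap, take coupling $-J$ on the complete graph on four vertices. Exactly one point of the local polytope makes all six edges disagree, and its Bethe entropy is $-2\ln2$. Thus $\ln Z_B=6J-2\ln2+o(1)$ as $J\to\infty$. The bipartite double cover gives $\Phi^*\ge6J$, so $\Delta>0$ for large $J$.

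## VI. Discussion

The entropy $H^*$ is convexification at the least possible cost in the sense of Theorem 1(b). By Theorem 5, the cost that remains occurs only for local structures that support hard inference problems.

The results have limits. The value $\Phi^*$ bounds $\ln Z_B$ from above, but it need not bound $\ln Z$ on a given graph. Algorithm 1 uses up to $(M+1)^{q^k}$ types per factor, and we have not tested it experimentally. Zero potentials are excluded. Finally, Theorem 5 needs a perturbation of the evidence, which [10]–[12] do not need in their settings. We do not know whether it can always be removed.

## Appendix A. Ensembles and Covers

A point $b\in\mathbb L(G')$ on an $M$-cover has an *empirical ensemble*, obtained by choosing a uniform node in each fiber. Its value is $B(b)/M$.

**Lemma 1.** Every ensemble can be rounded to one supported on beliefs with denominator $M$, moving each belief by at most $q^k/M$ in total variation. Empirical ensembles of covers are dense among all ensembles.

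**Proof:** Round $b_i$ by a fixed rule to a distribution $t_i$ with $Mt_i$ integral and $Mt_i\ge\lfloor Mb_i\rfloor$. The marginals of the array $\lfloor Mb_\alpha\rfloor$ are at most the $Mt_i$, and their deficits have the same total. So the array can be completed to an integer array with exactly these marginals. This proves the first assertion.

The rounded ensembles form a rational polytope, in which rational points are dense. Given a rational point, assign beliefs to copies of each node in the prescribed proportions. Then match each factor copy to variable copies that carry its marginals. ∎

**Proof of Theorem 1:** Mixing ensembles gives concavity, and point masses give $H^*\ge H_{bethe}$. Lemma 1 gives the formula for $\Phi^*$.

For (b), let $\tilde\Phi(\theta)$ be the optimum with entropy $\tilde H$. By Jensen's inequality, the corresponding optimum on an $M$-cover $G'$ is $M\tilde\Phi$. Either hypothesis gives $M\tilde\Phi\ge\ln Z_B(G')$. For the first hypothesis, this follows by applying (2) to covers of $G'$. So $\tilde\Phi\ge\Phi^*$ for all $\theta$, and conjugate duality gives $\tilde H\ge H^*$. ∎

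**Proof of Theorem 2:** Convex-sum-product converges to the global optimum of its strictly concave objective [1]. Include in that objective the maximization over the conditional law of $\tau$ given its marginals. The limit then maximizes
$$\sum_i\big(\mathbb E\ln\phi_i^{(M)}+H(\pi_i)\big)+\sum_\alpha\big(\mathbb E\ln v_\alpha+H(\pi_\alpha)\big)$$
over ensembles supported on beliefs with denominator $M$. Since $\ln C(t)=MH(t)+O(\ln M)$, this objective equals $MB(\pi)+O(|G|\ln M)$.

The rounding of Lemma 1 changes $B$ by $O(|G|(W+\ln M)/M)$, which gives the error bound. Maximizing $B$ itself over the rounded ensembles is a linear program with at most $|G|(M+1)^{q^k}$ variables. This gives the time bound. ∎

The *label process* of an ensemble is the Markov field of beliefs on the computation tree with laws $\pi_i,\pi_\alpha$. Each variable label is the marginal of the adjacent factor labels, and these are conditionally independent given it.

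**Lemma 2.** The label process of an optimal ensemble is almost surely positive and satisfies (1). Up to scale, the messages $m_{\alpha\to i}$ and $n_{i\to\alpha}$ are measurable functions of $b_i$. Optimal ensembles with the same $\pi_i$ have the same functions, $\pi_i$-almost everywhere.

**Proof:** Sample $b_i$ and the adjacent $b_\alpha$. The terms of $B$ indexed by $i$ and these factors are the expected log-weight plus the entropy of a distribution on the star around $i$. Here the other arguments of the factors are treated as distinct leaves.

Replace this distribution by the unique maximizer with the same leaf marginals. The result is again an ensemble, so by optimality the replacement almost surely changes nothing.

The product distribution with the prescribed leaf marginals and a uniform center is feasible. So the maximizer has the form $\phi_i\prod_\alpha\psi_\alpha\prod_{j\in\alpha\setminus i}n_{j\to\alpha}$, where each $n_{j\to\alpha}$ is positive on the support of the prescribed marginal. Thus $b_i>0$. This holds for every $i$, so all beliefs are positive. The factorization $b_\alpha\propto\psi_\alpha\prod_jn_{j\to\alpha}$ is unique up to scale, and (1) follows.

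Given $b_i$, the vectors $\ln m_{\alpha\to i}$, taken modulo constants, are independent. Their sum is the fixed vector $\ln b_i-\theta_i$, so each is deterministic. So is $n_{i\to\alpha}\propto b_i/m_{\alpha\to i}$. For the last assertion, apply this to the average of the two ensembles, which is also optimal. ∎

**Proof of Theorem 3:** (a) By Lemma 2, the root label of an optimal ensemble is the root marginal of an arbitrarily deep subtree with some boundary messages. Uniqueness forces it to equal the BP belief. So the only optimal ensemble is the point mass at the BP beliefs.

(b) Ruozzi [7, Theorem 4.1] proved $Z(G')\le Z(G)^M$ for $M$-covers of Boolean models with nonnegative log-supermodular factors. The inequality extends to ordered states: encode $x_i$ by the bits $1[x_i\ge a]$ and give invalid strings weight zero. With (2), it gives $Z\ge Z_B$ on every cover.

Let $G_1,G_2$ be covers of degrees $M_1,M_2$. Their fiber product $G_{12}$ covers both, so
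$$Z(G_1)^{M_2}\ge Z(G_{12})\ge Z_B(G_{12})\ge Z_B(G_2)^{M_1}.$$
Take $M_2$-th roots, average over $G_1$, and let $M_1\to\infty$. By (2), $Z_B(G)\ge Z_B(G_2)^{1/M_2}$. Hence $\Delta=0$.

This holds for all local evidence, so $\Phi^*$ and $\ln Z_B$ are the same function of $(\theta_i)$. If $B$ has a unique maximizer, Danskin's theorem says that its variable beliefs form the gradient. The variable beliefs of any solution of (4) form a subgradient, so they agree. ∎

## Appendix B. The Doubled Model

Given an ensemble $\pi$ of the doubled model, sample its label process. Then sample states $(X,Y)$ from the Markov field whose marginals are the labels. Let $\pi^X$ be the ensemble of $X$-marginals. The next proof adapts the enlargement of balls used for Bowen's $f$-invariant [14].

**Lemma 3 (Tensorization).** The optimum (4) of the doubled model is $2\Phi^*$. If $\pi$ attains it, then $\pi^X$ is optimal and, given the labels, $X$ is a Markov field.

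**Proof:** Product beliefs give the lower bound. For the upper bound, let $O_v$ be the label at node $v$ together with $X_v$. Let $\mathcal F_v^r$ be generated by $O$ within distance $r$ of $v$. For an edge $uv$, let $Y_{uv}$ be the state $Y$ at its variable end.

In the following sums, $v$ ranges over the variables of $G$ when $r$ is even and over its factors when $r$ is odd, and $u$ ranges over nodes of the other kind. Each term is evaluated at any copy in the tree. Put
$$s_r=\sum_uH(Y_u|\mathcal F_u^{r+1})+\sum_vH(Y_v|\mathcal F_v^r)-\sum_{u\sim v}H(Y_{uv}|\mathcal F_v^r).$$
By the chain rule, $s_0=H_{bethe}(\pi)-H_{bethe}(\pi^X)$. By martingale convergence, $s_r\to H_{bethe}(\pi')$, where $\pi'$ is the ensemble of posterior marginals of $Y$ given all of $O$. Moreover,
$$s_{r+1}-s_r=\sum_v\Big[\sum_{u\sim v}I(Y_{uv};\mathcal F_u^{r+1}|\mathcal F_v^r)-I(Y_v;\mathcal F_v^{r+2}|\mathcal F_v^r)\Big].$$

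The process $(O,Y)$ is a Markov field. Given $\mathcal F_v^r$ and $Y_v$, the $\mathcal F_u^{r+1}$ for $u\sim v$ are therefore independent, and each depends on $Y_v$ only through $Y_{uv}$. Together they generate $\mathcal F_v^{r+2}$. It follows that the bracket is the conditional relative entropy, given $\mathcal F_v^r$, between their joint law and the product of their laws. So it is nonnegative.

The mean of $\pi'$ is the mean of the $Y$-marginals of $\pi$. Therefore
$$B(\pi)\le B(\pi^X)+B(\pi')\le2\Phi^*.$$

If equality holds, then $\pi^X$ is optimal and every bracket vanishes. The law of $O$ on a ball of radius $r+2$ around $v$ is then obtained by gluing the balls of radius $r+1$ around its neighbors, conditionally independently over the ball of radius $r$. The Markov field with the same factor marginals as $O$ obeys the same rule. By induction the two laws agree. ∎

Call a matrix *completely positive* if it is a sum of matrices $\nu\nu^\top$ with $\nu\ge0$. Such matrices form a closed cone. We regard a doubled belief as a matrix indexed by $x_\alpha$ and $y_\alpha$.

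**Lemma 4.** If an optimal ensemble of the doubled model is supported on completely positive beliefs, then its beliefs almost surely have rank one.

**Proof:** Condition on the labels. By Lemmas 2 and 3, the doubled beliefs satisfy (1) with matrix messages $A_{i\to\alpha}$, and their $X$-marginals satisfy (1) with messages $\bar n,\bar m$. Diagonal scaling and passage to principal submatrices preserve complete positivity. So each $A_{i\to\alpha}$ is completely positive. Let $R_{i\to\alpha}$ be its range.

Both $(X,Y)$ and $X$ are Markov fields. Summing out $Y$ on a subtree $S$ gives
$$Z_S\big((A_t(x_t,\cdot))_t\big)\propto\prod_t\bar n_t(x_t).$$
Varying one $x_t$ shows that $\bar n_t\in R_t$. By multilinearity, $Z_S$ is a product of linear forms on $\prod_tR_t$. Setting all arguments but one to $\bar n$ identifies these forms:
$$Z_S(\nu)\propto\prod_t\langle\nu_t,\bar m_t\rangle\qquad(\nu_t\in R_t).\tag{5}$$
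Here $\bar m_t$ is the message from $S$ into $t$.

Fix an edge $\alpha\to i$, and cut the branch behind it after $r$ levels of factors. At each terminal write $A_t\propto\mathbb E\,\nu_t\nu_t^\top$, with $\nu_t\ge0$ and $\langle\nu_t,\bar m_t\rangle=1$. Necessarily $\nu_t\in R_t$. Take the $\nu_t$ independent and propagate them toward $i$ by (1), without normalizing.

Each factor-to-variable edge now carries a random vector $\mu$. The doubled message on that edge is proportional to $\mathbb E\mu\mu^\top$. By (5), the inner product of $\mu$ with the opposite message $\bar n$ is deterministic.

Let $c=e^{-2W}$. We claim that on an edge $h$ levels above the terminals there is a nonnegative random vector $\mu'$, lying in the affine hull of the values of $\mu$, with
$$\mathbb E\mu'=\mathbb E\mu,\qquad \operatorname{Cov}\mu'\succeq(1+c)^{2h}\operatorname{Cov}\mu.$$

For the induction step, feed independent copies of the vectors from the previous level into the multilinear update. For $h=1$ use the $\nu_t$ themselves. The output $\tilde\mu$ has the required mean and lies in the required affine hull. Expanding the tensor product of the second moments of the inputs gives $\operatorname{Cov}\tilde\mu\succeq(1+c)^{2h-2}\operatorname{Cov}\mu$.

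Both $\tilde\mu$ and its mean have entry ratios at most $e^W$, and they have the same inner product with $\bar n$. Hence $\tilde\mu\ge c\,\mathbb E\mu$. The vector $\mu'=\tilde\mu+c(\tilde\mu-\mathbb E\mu)$ proves the claim.

On the top edge, scale so that $\langle\mu,\bar n\rangle=1$. Then $\mu'$ is bounded independently of $r$, so $\operatorname{Cov}\mu\to0$ as $r\to\infty$. The doubled message $\mathbb E\mu\mu^\top$ does not depend on $r$, so it has rank one. By (1), so do all doubled messages and beliefs. ∎

## Appendix C. Random Covers

In this appendix $G_1$ is an $M$-cover of $G$, $b\in\mathbb L(G_1)$, and $G_2$ is a random $N$-cover of $G_1$. Types are taken over $G_1$, and $\Phi^*$ always refers to $G$.

**Proof of Theorem 4(a):** The upper bound follows from (3). For the lower bound we combine the second moment with concentration, following Frieze [15].

By (2) and Lemma 3, $\mathbb EZ^2\le e^{2N\Phi^*+o(N)}$. The Paley–Zygmund inequality gives
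$$\Pr(Z\ge\tfrac12\mathbb EZ)\ge e^{-2N\Delta-o(N)}.$$
A transposition in one matching changes $\ln Z$ by at most $2W$. Exposing the $N\ell$ edges one at a time, the Azuma–Hoeffding inequality bounds each tail of $\ln Z-\mathbb E\ln Z$ at distance $t$ by $e^{-t^2/(2N\ell W^2)}$. Comparing the two estimates gives
$$\mathbb E\ln Z\ge N\ln Z_B-2NW\sqrt{\ell\Delta}-o(N).$$
Concentration completes the proof. ∎

**Lemma 5.** For every $\gamma>0$ there is $\gamma_0>0$, independent of $G_1$, with the following property. If $B(b)\ge M(\Phi^*-\gamma_0)$, then whp the configurations of $G_2$ with $\|b(x)-b\|\le\gamma M$ have total weight at least $e^{NM(\Phi^*-\gamma)}$.

**Proof:** Apply the preceding argument to $Z_b=\sum_xw(x)e^{-N\|b(x)-b\|}$. Its mean is at least $e^{NB(b)-o(N)}$. By Theorem 1(a) and Lemma 3, its second moment is at most $e^{2NM\Phi^*+o(N)}$. A transposition changes $\ln Z_b$ by at most $2W+4$. So whp
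$$\frac{\ln Z_b}{NM}\ge\Phi^*-\gamma_0-2(W+2)\sqrt{\ell\gamma_0}-o(1)\ge\Phi^*-\frac\gamma2$$
for small $\gamma_0$. By (3), configurations with $\|b(x)-b\|>\gamma M$ contribute at most $e^{NM(\Phi^*-\gamma)+o(N)}$ to $Z_b$. ∎

Let $\tau(x,y)$ denote the type of a pair of configurations in the doubled model. For a factor node $a$ of $G_2$, let $b_a$ be the belief at its image in $G_1$.

**Lemma 6.** For every $\zeta>0$ there is $\gamma>0$, independent of $G_1$ and $b$, such that whp the following holds. Let $\nu$ be any distribution supported on $\|b(x)-b\|\le\gamma M$ with $\nu(x)\le w(x)e^{-NM(\Phi^*-\gamma)}$. Then
$$\frac1N\sum_a\|\nu_a-b_a\|_1\le\zeta M,\qquad \mathbb E_{x,y\sim\nu}\|\tau(x,y)-b\otimes b\|\le\zeta M,$$
where $x$ and $y$ are independent.

**Proof:** Assume (3) for the doubled model on $G_1$. We use the pinning lemma [16], [17]. It says that conditioning on the values at a suitable set of factor nodes, of size bounded independently of $N$ and $\nu$, makes the average conditional mutual information between two factor nodes as small as desired. Call the conditional distributions *pieces*.

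Choose this mutual information small enough in terms of $G_1$ and $\gamma$. By the inequalities of Markov, Pinsker and Chebyshev, we can discard pieces of total probability at most $\gamma$ so that, for large $N$, the remaining pieces have two properties:

- Each has probability at least $e^{-\gamma NM}$.
- Take independent samples from any two of them, possibly the same. With probability at least $1-\gamma$, the pair type is within $\gamma M$ of its mean, and its Bethe value is within $\gamma M$ of the Bethe value of the mean.

Take both samples from one remaining piece $\nu'$. The mean $\bar\tau$ averages $\nu'_a\otimes\nu'_a$ over each fiber, so it is completely positive. The pairs in the second property have total weight at least $\frac12e^{2NM(\Phi^*-2\gamma)}$. By (3), $B(\bar\tau)\ge M(2\Phi^*-6\gamma)$.

Apply Lemma 4 and compactness to the empirical ensemble of $\bar\tau$. This gives $\|\bar\tau-\bar b\otimes\bar b\|\le o_\gamma(1)M$, where $\bar b$ is the mean type under $\nu'$, and $o_\gamma(1)\to0$ as $\gamma\to0$ uniformly in $G_1$. The diagonal entries of this difference are the variances of the entries of $\nu'_a$ over the fibers. Since $\|\bar b-b\|\le\gamma M$, we obtain
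$$\frac1N\sum_a\|\nu'_a-b_a\|_1\le o_\gamma(1)M.$$
For two remaining pieces, the mean pair type is therefore within $o_\gamma(1)M$ of $b\otimes b$. Averaging over pieces proves both assertions. ∎

**Proof of Theorem 4(b):** By part (a), (3) and uniqueness, the Gibbs measure whp gives probability $1-o(1)$ to $\|b(x)-b\|\le\gamma$. Condition on this event and apply Lemma 6 with $M=1$. ∎

## Appendix D. Proof of Theorem 5

We reduce from Max-Cut on cubic graphs $\Gamma$ with $p$ vertices. For some $\xi_0>0$, approximating its optimum within $\xi_0p$ is NP-hard [18]. Fix $\xi=\xi_0/10$.

As in [10]–[12], each vertex of $\Gamma$ becomes a large random gadget. We cannot assume that the gadget has finitely many phases, or nondegenerate ones. We therefore create two phases and select them with sparse evidence. None of the constants below depends on $\Gamma$.

### A. Choosing an Optimal Ensemble

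Let $h_1,h_2,\dots$ be dense in $[-\eta,\eta]^q$, and put
$$g_l(a)=\ln\sum_xa(x)e^{h_l(x)}.$$
These functions span a dense subspace of the continuous functions on the simplex. Indeed, suppose a signed measure annihilates them. Taking $h$ constant shows that it annihilates constants. Taking $e^h=1+su$ and expanding in $s$ shows that it annihilates every power of $\langle u,a\rangle$, and hence every polynomial.

Choose $\lambda_{il}\in[2^{-l},2^{1-l}]$ independently and uniformly, and set
$$\Lambda(\pi)=\sum_{i,l}\lambda_{il}\,\mathbb E_{\pi_i}g_l.$$
The maximum of $\Lambda$ over optimal ensembles is convex in each $\lambda_{il}$, so almost surely all its partial derivatives exist. Then all maximizers agree on every $\mathbb E_{\pi_i}g_l$, and so have the same variable laws. Fix such weights and a maximizer $\pi$.

Let $\mathcal N_{i\to\alpha}$ be the support of the normalized message $n_{i\to\alpha}$ under $\pi$. The next lemma is the only place where we use $\Delta>0$.

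**Lemma 7.** For some subtree $S$, the function $Z_S$ on $\prod_t\mathcal N_t$ is not a product of functions of single terminals.

**Proof:** Suppose that every $Z_S$ factorizes. Let $C^r_{i\to\alpha}$ be the convex cone generated by the messages computed by (1) from the branch of depth $r$ behind $i$, with terminal messages in the sets $\mathcal N_t$. Lemma 2 and compactness give $C^0\subseteq C^1$, so these cones increase with $r$. Let $C_{i\to\alpha}$ be the closure of their union.

Factorization of a positive multilinear function extends from sets to the cones they generate. Applying this to $S$ extended by branches of depth $r$ shows that every $Z_S$ factorizes on $\prod_tC_t$.

The BP update preserves these cones, and their nonzero elements have bounded entry ratios. Brouwer's theorem gives a solution $(n^*,m^*)$ of (1) on $G$ with $n^*$ in the cones. Let $b^*$ be its beliefs.

Put $z_\alpha(n)=\sum\psi_\alpha\prod_in_{i\to\alpha}$ and $z_i(m)=\sum\phi_i\prod_\alpha m_{\alpha\to i}$. Substituting (1) into $B$ gives
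$$B(\pi)=\sum_\alpha\mathbb E\ln z_\alpha(n)+\sum_i\mathbb E\ln z_i(m)-\sum_\alpha\sum_{i\in\alpha}\mathbb E\ln\langle n_{i\to\alpha},m_{\alpha\to i}\rangle.$$
The same formula holds for $b^*$.

On every edge, scale the messages so that $\langle n^*,m^*\rangle=\langle n,m^*\rangle=\langle n^*,m\rangle=1$. Factorization on a single factor gives $z_\alpha(n)=z_\alpha(n^*)$ and $\langle n,m\rangle=1$. Factorization on the star of $i$ gives $z_i(m)=z_i(m^*)$. So $\Phi^*=B(b^*)\le\ln Z_B$, a contradiction. ∎

Consequently, at some point of $\prod_t\mathcal N_t$, the function $\ln Z_S$ has a nonzero mixed second difference in two terminals. Let $e_1,e_2$ be the edges of $S$ at these terminals.

### B. A Rewiring Operation

Embed $S$ in a finite cover $Q$ of $G$ by completing its partial matchings. Let $F$ be the set of edges of $Q$ that do not join two nonterminal nodes of $S$.

To *rewire* a cover, choose in it one edge for each $e\in F$, above the same edge of $G$ as $e$, with distinct factor ends $a_e$. Add a copy of $Q$, and exchange the variable end of each $e\in F$ with that of its chosen edge. The result is again a cover. After summing out the variables of $Q$, the weight of a configuration is multiplied by a fixed positive function $\rho((x_{a_e})_{e\in F})$.

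For factor beliefs $(\beta_e)_{e\in F}$, define the continuous function
$$\chi(\beta)=\ln\mathbb E\rho,\qquad x_{a_e}\sim\beta_e\text{ independently}.$$
Suppose that each $\beta_e$ has the BP form, with messages $n_e,m_e$ on the chosen edge scaled so that $\langle n_e,m_e\rangle=1$. Averaging over $x_{a_e}$ then attaches $n_e$ to the factor end of $e$ in $Q$, and $m_e$ to its variable end.

So $\chi$ equals $\ln Z_S$ plus one term $\ln z_i$ or $\ln z_\alpha$ for each remaining node of $Q$, terminals included. Only $\ln Z_S$ involves both $e_1$ and $e_2$.

### C. Encoding Max-Cut

Consider ensembles of pairs of beliefs $\omega=(\omega^+,\omega^-)$, defined as in Definition 1. Let $\varpi$ be the equal mixture of the independent coupling and the diagonal coupling of $\pi$ with itself.

Let $\mathcal J$ be the compact metrizable space of ensembles of triples $(\omega^+,\omega^-,b)$. We evaluate $B$ and $\Lambda$ on the third component. Put
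$$f(J)=\sum_i\mathbb E\min_\pm\|b_i-\omega_i^\pm\|_1.$$
Let $\mathcal J_0$ consist of those $J$ with $\omega$-marginal $\varpi$, $B(J)=\Phi^*$, $\Lambda(J)=\Lambda(\pi)$ and $f(J)=0$. It contains the two ensembles $J^\pm$ in which $b=\omega^\pm$.

For a bounded function $\kappa$ of the variable labels $(\omega_e)_{e\in F}$, let
$$K_\kappa(J,J')=\mathbb E[\kappa(\omega)\chi(b)].$$
Here one triple is drawn independently for each $e\in F$, from $J'$ if $e=e_2$ and from $J$ otherwise. On $\mathcal J_0$ the variable laws of $b$ are the $\pi_i$. By Lemma 2, the messages are then fixed functions of the variable beliefs. In particular, constant $\kappa$ gives a constant $K_\kappa$ on $\mathcal J_0\times\mathcal J_0$.

By Lemma 7 we can choose sets $E_e$ of variable labels, each of positive $\varpi$-measure, with the following properties:

- For $e\ne e_1,e_2$, we have $\omega^+=\omega^-$ on $E_e$.
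- On $E_{e_1}$ and $E_{e_2}$, the distance between $\omega^+$ and $\omega^-$ is bounded below.
- On $\prod_eE_e$, the mixed difference $\chi_{12}(\omega)$ of $\ln Z_S$, between the messages of $\omega^+$ and $\omega^-$ at $e_1$ and $e_2$, is bounded away from zero.

Let $\sigma_j$ indicate that the variable belief at $e_j$ equals $\omega^+$. For ensembles in $\mathcal J_0$ and labels in $\prod_eE_e$,
$$\chi=\chi_0(\omega)+\chi_1(\omega)\sigma_1+\chi_2(\omega)\sigma_2+\chi_{12}(\omega)\sigma_1\sigma_2,$$
with bounded coefficients. Define $P_j(J)=\mathbb E_J[\sigma_j\mid E_{e_j}]\in[0,1]$.

Call a functional *unary* if it has the form $\sum_i\mathbb E[u_i(\omega_i)+\langle u'_i(\omega_i),b_i\rangle]$ with bounded coefficients. On $\mathcal J_0$, each $P_j$ is unary. For the weight
$$\kappa_0=\frac{1_{\prod_eE_e}}{\chi_{12}\prod_e\varpi(E_e)},$$
$K_{\kappa_0}(J,J')$ equals $P_1(J)P_2(J')$ plus unary functionals of $J$ and of $J'$.

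Put $D(J,J')=P_1(J)+P_2(J')-2P_1(J)P_2(J')$, and let $(u,v)$ range over ordered adjacent pairs in $\Gamma$. Consider
$$\sum_{(u,v)}D(J_u,J_v)-3\sum_uD(J_u,J_u).\tag{6}$$
This is multilinear in the $2p$ numbers $P_j(J_u)$, so it is bounded by its maximum over Boolean values. Changing a Boolean $P_1(J_u)$ to agree with $P_2(J_u)$ never decreases it. Hence (6) is at most $2\operatorname{maxcut}(\Gamma)$ on $\mathcal J_0^p$. At $J_u=J^{s_u}$ it equals $2\operatorname{cut}(s)$.

Take $\kappa_1=\text{const}-2\kappa_0$ and $\kappa_2=\text{const}+6\kappa_0$, with constants that make them nonnegative. Since $\Gamma$ is cubic, a single unary functional $U$ makes
$$\sum_uU(J_u)+\sum_{(u,v)}K_{\kappa_1}(J_u,J_v)+\sum_uK_{\kappa_2}(J_u,J_u)\tag{7}$$
equal to (6) on $\mathcal J_0^p$.

The $\omega$-marginal is fixed on $\mathcal J_0$. So we may approximate $\kappa_1,\kappa_2$ and the coefficients of $U$ in $L^1$ by continuous functions, keeping $\kappa_1,\kappa_2\ge0$. We do this so that (7) is within $\xi p$ of (6) on $\mathcal J_0^p$.

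By uniform continuity, there is $L$ such that moving one $J_u\in\mathcal J$ to a nearest point of $\mathcal J_0$ changes (7) by at most $\xi+L\operatorname{dist}(J_u,\mathcal J_0)$.

We now penalize departures from $\mathcal J_0$, using an elementary fact. If $g$ and $g'\le0$ are continuous on a compact set, and $g<\xi$ where $g'=0$, then $g+tg'<\xi$ for all large $t$. Apply it three times, releasing in turn the constraints on $f$, $\Lambda$ and $B$. This gives $c_1$, then any sufficiently large $c_2$, and then $\epsilon_0$, such that
$$\frac{B(J)-\Phi^*}{\epsilon}+c_2\big(\Lambda(J)-\Lambda(\pi)\big)-c_1f(J)+L\operatorname{dist}(J,\mathcal J_0)<\xi\tag{8}$$
for all $\epsilon\le\epsilon_0$ and all $J$ with $\omega$-marginal $\varpi$. By compactness, (8) also holds when the $\omega$-marginal lies in a neighborhood of $\varpi$.

The integrands of $U-c_1f$ can be uniformly approximated by finite sums $\sum_lc_{il}(\omega_i)g_l(b_i)$ with continuous coefficients. Choose $c_2$ so large that also $c_2\lambda_{il}+c_{il}\ge0$, and truncate the series for $\Lambda$. We obtain finitely many continuous *nonnegative* rates $r_{il}$ such that
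$$R(J)=\sum_{i,l}\mathbb E[r_{il}(\omega_i)g_l(b_i)]$$
is within $\xi$ of $U-c_1f+c_2\Lambda$ on all of $\mathcal J$.

Let $\mathcal E$ be (7) with $R$ in place of $U$, and put $\mathcal M=c_2\Lambda(\pi)p+2\operatorname{maxcut}(\Gamma)$. Whenever the $\omega$-marginals are close enough to $\varpi$, the estimates above give
$$\sum_u\frac{B(J_u)-\Phi^*}\epsilon+\mathcal E\le\mathcal M+4\xi p.\tag{9}$$
If $s$ is a maximum cut and each $J_u$ is close enough to $J^{s_u}$, they give
$$\mathcal E\ge\mathcal M-3\xi p.\tag{10}$$

### D. The Reduction

Let $\bar r$ bound the rates $r_{il},\kappa_1,\kappa_2$. Choose the remaining constants in this order.

1. Take $\zeta$ small, and take $\gamma$ from Lemma 6.
2. Take $\epsilon\le\epsilon_0$ small in terms of $\gamma$, and put $\gamma'=\min(\gamma/2,\epsilon\xi)$.
3. Take an $M$-cover $G_1$ and $b^\pm\in\mathbb L(G_1)$ whose joint empirical ensemble is close to $\varpi$. These exist by Lemma 1, applied to the beliefs $\omega^+\otimes\omega^-$. Make the approximation close enough for (9) and (10), and for Lemma 5 with parameter $\gamma'$ to apply to both $b^\pm$.
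4. Take $N$ large. Fix an $N$-cover $G_2$ of $G_1$ that satisfies (3) and the conclusions of Lemmas 5 and 6 for both $b^\pm$.

Each node of $G_2$ inherits a label $\omega=(b^+,b^-)$. Take one copy of $G_2$ for each vertex of $\Gamma$. Perform $\lfloor\epsilon\bar rNM\rfloor$ independent trials of each of the following kinds.

- For each $u,i,l$: pick a uniform variable above $i$ in copy $u$. With probability $r_{il}(\omega)/\bar r$, add $h_l$ to its log-potential.
- For each $(u,v)$: pick a uniform edge above the appropriate edge of $G$ for every $e\in F$, in copy $v$ for $e_2$ and in copy $u$ otherwise. Rewire with probability $\kappa_1(\omega)/\bar r$.
- For each $u$: do the same inside copy $u$, with $\kappa_2$.

Discard every trial that involves a variable picked twice for evidence or a factor node picked twice for rewiring. For small $\epsilon$, the result $G'$ is an $\eta$-perturbed cover of degree at most $2NMp$.

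Let $Z'=\sum_xw(x)\prod\rho(x)$, where the product runs over all accepted trials, including the discarded ones. For an evidence trial, $\rho=e^{h_l}$. Each trial has a conflict with probability $O(\epsilon)$, so
$$\mathbb E|\ln Z(G')-\ln Z'|=O(\epsilon^2NMp).\tag{11}$$

*Upper bound.* Condition on the acceptance decisions and on the images in $G_1$ of all picked positions. Apply Jensen's inequality to the positions within the fibers. This replaces each $\rho(x)$ by its average, whose logarithm is $g_l$ or $\chi$ evaluated at the types of $x$.

Let $J_u(x)$ be the empirical ensemble of $(b^+,b^-,b(x^u))$, where $x^u$ is the configuration of copy $u$. The sum of these logarithms is $\epsilon NM\,\mathcal E((J_u(x))_u)$, plus an error caused by fluctuations in the number of trials with each outcome. The number of outcomes per copy does not depend on $N$. So the maximum of this error over $x$ has expectation $O(\sqrt N)p$. Summing over types with (3) and (9) gives, for large $N$,
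$$\mathbb E\ln Z'\le NM\big(p\Phi^*+\epsilon\mathcal M+5\epsilon\xi p\big).$$

*Lower bound.* Let $s$ be a maximum cut. Restrict copy $u$ to $\|b(x^u)-b^{s_u}\|\le\gamma'M$. Before any trial, the restricted weight is at least $e^{NMp(\Phi^*-\gamma')}$ by Lemma 5.

Reveal the trials one at a time, and let $\nu$ be the current restricted Gibbs measure. Only $O(\epsilon NM)$ trials touch any one copy, so its marginal under $\nu$ has changed by a factor of at most $e^{O(\epsilon NM)}$. By the choice of $\epsilon$, Lemma 6 applies to that marginal throughout.

An accepted trial adds $\ln\mathbb E_\nu\rho$ to the restricted log-partition function. Fix its fibers, and let $\bar\rho$ be the mean of $\rho$ when its arguments are independent with the beliefs $b^{s_u}$ of their copies. The average of $(\mathbb E_\nu\rho-\bar\rho)^2$ over positions in the fibers equals
$$\mathbb E_{x,y\sim\nu}\Big\langle\bigotimes_e\tau_e(x,y),\ (\rho-\bar\rho)\otimes(\rho-\bar\rho)\Big\rangle,$$
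where $\tau_e$ is the pair type of the fiber chosen for argument $e$. The inner product vanishes if each $\tau_e$ is the product of its belief with itself. By Lemma 6, the average of this expression over fibers is $O(\zeta)$.

Thus replacing $\mathbb E_\nu\rho$ by $\bar\rho$ costs $O(\sqrt\zeta)$ per trial in expectation. For small $\zeta$ and large $N$, (10) gives
$$\mathbb E\ln Z'\ge NM\big(p\Phi^*+\epsilon\mathcal M-5\epsilon\xi p\big).$$

*Conclusion.* Each of the independent trials affects $\ln Z'$ by $O(1)$, so its variance is $O(NMp)$. Together with (11), this shows that for small $\epsilon$ and large $N$, with probability at least $0.9$,
$$\Big|\frac{\ln Z(G')}{NM}-p\big(\Phi^*+\epsilon c_2\Lambda(\pi)\big)-2\epsilon\operatorname{maxcut}(\Gamma)\Big|\le7\epsilon\xi p.$$

The gadget is fixed, and the finitely many real constants used by the reduction may be replaced by rational approximations. So $G'$ is constructed in randomized polynomial time.

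Take $\delta=\epsilon\xi/(2|G|)$. An estimate of $\ln Z(G')$ within $\delta|G'|$ determines $\operatorname{maxcut}(\Gamma)$ within $5\xi p<\xi_0p$. Such an algorithm would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. ∎
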